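# Optimal Estimation of $f$-Divergences and Precision-Recall Curves from an Imperfect Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator trained for one divergence $D_f$ can be reused to estimate another divergence $D_g$, such as a Precision-Recall divergence. Verine et al. (2023a) show that an $\epsilon$-optimal discriminator gives an error of at most $\sigma\sqrt{2\epsilon/\mu}$ when $f$ is $\mu$-strongly convex and $g$ is $\sigma$-Lipschitz. We remove both assumptions and determine the minimax error exactly, for every pair of convex generators and every $\epsilon>0$, given the distributions of the discriminator's scores. It equals half of an explicit modulus $\Omega_{f,g}(\epsilon)$. One estimated precision-recall curve attains it for all $g$ at once, and no finite number of additional samples can lower it. Under the original assumptions, the error is at most half the earlier bound, is $o(\sqrt\epsilon)$ for differentiable $g$, and is $O(\epsilon)$ when $g'$ is Lipschitz. We evaluate the modulus for every Precision-Recall divergence, find its order for all pairs of power divergences, and derive finite-sample minimax rates.

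## 1 Introduction

The divergence used to fit a generative model decides how the model balances sample quality (precision) against coverage (recall). Verine et al. (2023a) describe this balance through two identities. Each point of the precision-recall curve corresponds to an $f$-divergence, called a PR-divergence, and every $f$-divergence is a weighted sum of these.

To use the identities, one must estimate a divergence $D_g$ between a target $P$ and a model $\hat P$ without knowing the target density. Verine et al. train a discriminator $T$ on a more convenient divergence $D_f$ and plug the resulting likelihood ratio into $g$. Their estimation theorem, the guarantee behind their training method, bounds the error by $\sigma\sqrt{2\epsilon/\mu}$, where $\epsilon$ is the suboptimality of $T$. It does not say whether the discriminator could be put to better use.

**Question 1.** *What is the smallest error with which $D_g$ can be recovered from an $\epsilon$-optimal discriminator for $D_f$?*

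The assumptions of that theorem are also restrictive. Strong convexity excludes discriminators trained with KL, reverse KL, Hellinger or Jensen-Shannon, and the Lipschitz condition excludes the same four divergences as targets.

**Question 2.** *For which pairs $(f,g)$ does the error vanish with $\epsilon$, and how fast?*

We answer both questions with the following contributions.

- For arbitrary $f$, $g$ and $\epsilon$, the minimax error is exactly $\Omega_{f,g}(\epsilon)/2$ (Theorem 1). Proposition 2 gives necessary and sufficient conditions for it to vanish with $\epsilon$, and for it to be $O(\epsilon)$.
- Under the assumptions of Verine et al., we improve the constant for every $g$ and the rate for every differentiable $g$ (Theorem 3). Their estimator cannot achieve the faster rates (Theorem 6).
- We evaluate the modulus exactly for PR-divergences with any $f$ (Theorem 4), and up to constants for all pairs of power divergences (Theorem 5). For example, a $\chi^2$ discriminator determines KL to order $\epsilon^{1/2}$, Hellinger to order $\epsilon^{1/4}$, and reverse KL not at all.

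**Notation:** The distributions $P$ and $\hat P$ have densities $p$ and $\hat p$ on $\mathcal X\subseteq\mathbb R^d$. As in Verine et al., they share their support, by which we mean that they are mutually absolutely continuous. We write $u=p/\hat p$. A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Its right derivative is $f'$, and $f''$ is the measure $\mathrm df'$. The symbol $\asymp$ hides constants that depend only on $f$ and $g$.

## 2 Related works

The bound of Verine et al. (2023a) appears unchanged, with the letters $f$ and $g$ exchanged, in Verine et al. (2023b). We know of no earlier result that gives the optimal error for general pairs $(f,g)$.

Our estimator is assembled from known parts. Optimising the threshold of a classifier to estimate a precision-recall curve is the method of Simon et al. (2019), studied statistically by Sykes et al. (2025). It amounts to taking the ROC convex hull, or to isotonic calibration (Fawcett and Niculescu-Mizil, 2007). The weighted-sum formula for general convex generators is in Liese and Vajda (2006), and Siry et al. (2023) relate it to precision and recall. Our Lemma A.1 adapts the integral representation of regret of Reid and Williamson (2011).

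Surrogate regret bounds control one cost-sensitive decision, or the error of a probability forecast, typically at order $\sqrt\epsilon$ (Reid and Williamson, 2011; Scott, 2010; Bao and Takatsu, 2024). The closest to Theorem 4 is by Perez-Lebel et al. (2025). They bound the cost-sensitive regret of a calibrated classifier through its squared-error grouping loss, with tightness at threshold $1/2$. Harremoës and Vajda (2011) find the joint range of two divergences by reducing to two-point distributions. This corresponds to a constant discriminator, and we use a conditional form of their reduction. Sason (2019) compares data-processing losses linearly, in the spirit of Proposition 2(c).

Our minimax model is the structure-agnostic one of Balakrishnan et al. (2023). They obtain rates for quadratic and bilinear functionals, including a term of the form $\min(\epsilon,1/n)^{1/2}$ as in Theorem 6. We use the same classical device of random fine-scale perturbations, but obtain exact constants and allow non-smooth functionals. Describing a minimax risk by a modulus and its dual follows Donoho and Liu (1991) and Polyanskiy and Wu (2019).

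## 3 Background

### 3.1 $f$-divergences and discriminators

For a generator $f$, write $D_f=D_f(P\Vert\hat P)=\mathbb E_{\hat P}[f(u)]$ and $f^*(t)=\sup_{v>0}\{tv-f(v)\}$. A discriminator is a measurable map $T:\mathcal X\to\mathbb R$. Its *gap* is

$$\operatorname{gap}_f(T)=\mathbb E_{\hat P}\big[f(u)-Tu+f^*(T)\big]\in[0,\infty].$$

Whenever the terms are finite, this is $D_f$ minus the dual objective $\mathbb E_P[T]-\mathbb E_{\hat P}[f^*(T)]$ on which $T$ is trained.

The *primal estimate* of Verine et al. is $D^{\rm primal}_{g,T}=\mathbb E_{\hat P}[g(\nabla f^*(T))]$. Their theorem (2023a, Section 5.2) states that, for $\mu$-strongly convex $f$ and $\sigma$-Lipschitz $g$,

$$\operatorname{gap}_f(T)\le\epsilon\quad\Longrightarrow\quad\big|D_g-D^{\rm primal}_{g,T}\big|\le\sigma\sqrt{2\epsilon/\mu}.\tag{1}$$

### 3.2 Precision-Recall curves

For $s\ge0$, let

$$H(s)=\mathbb E_{\hat P}(u-s)_+=\max_A\{P(A)-s\hat P(A)\}.$$

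At trade-off $\lambda\in(0,\infty)$, the recall and precision of Sajjadi et al. (2018) are $\beta_\lambda=1-H(1/\lambda)$ and $\alpha_\lambda=\lambda\beta_\lambda$. The PR-divergence has generator $f_\lambda(v)=\max(\lambda v,1)-\max(\lambda,1)$ and equals $\min(1,\lambda)-\alpha_\lambda$. In the variable $s=1/\lambda$, the weighted-sum formula reads

$$D_g=\int_0^\infty\big(H(s)-(1-s)_+\big)\,g''(\mathrm ds).\tag{2}$$

It holds for every generator $g$; see (4) in the appendix.

## 4 The optimal error for a given discriminator

This section addresses Question 1. All proofs are in Appendix A.

### 4.1 Estimating the whole curve

We first estimate $H$ by restricting the set $A$ to level sets of $T$. We then apply (2).

**Definition 1 (Threshold estimate).** Set

$$H_T(s)=\sup_{t\in[-\infty,\infty]}\{P(T>t)-s\hat P(T>t)\},\qquad D^{\rm thr}_{g,T}=\int_0^\infty\big(H_T(s)-(1-s)_+\big)\,g''(\mathrm ds).$$

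Note that $(1-s)_+\le H_T(s)\le H(s)$. The curve $H_T$ does not involve $f$, $g$ or $\epsilon$. Like the dual objective, it depends only on the two one-dimensional laws of $T$ under $P$ and $\hat P$.

### 4.2 The exact minimax error

A discriminator loses information when it gives the same score to points with different likelihood ratios. The simplest instance merges two ratios $v<w$ into their average $r$.

**Definition 2 (Transfer modulus).** A *split* is a triple $z=(v,r,w)$ with $0<v<r<w$. Let $V_z$ be the random variable with values in $\{v,w\}$ and mean $r$, and let $J_f(z)=\mathbb E f(V_z)-f(r)$. Call $(a,b,c)\in[0,\infty)^3$ *admissible* if

$$J_g(z)\le a+br+c\,J_f(z)\quad\text{for every split }z=(v,r,w).\tag{3}$$

The transfer modulus is

$$\Omega_{f,g}(\epsilon)=\inf\{a+b+c\epsilon:\ (a,b,c)\text{ admissible}\}\in[0,\infty].$$

**Definition 3 (Minimax errors).** Let $\mathcal R_n(\epsilon)=\inf_{\hat D}\sup\mathbb E|\hat D-D_g|$. The supremum is over all $(P,\hat P,T)$ with $\operatorname{gap}_f(T)\le\epsilon$ and $D_g<\infty$. The estimator $\hat D$ knows $f,g,\epsilon,\hat P,T$ and receives $n$ independent samples from $P$. Define $\mathcal R_n^\star(\epsilon)$ in the same way for estimators that also know the exact law of $T$ under $P$.

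**Theorem 1 (Optimal estimation of one $f$-divergence from another).** *Let $f$ and $g$ be any generators and let $\epsilon>0$.*

*(i) If $\operatorname{gap}_f(T)\le\epsilon$, then*

$$D^{\rm thr}_{g,T}\ \le\ D_g\ \le\ D^{\rm thr}_{g,T}+\Omega_{f,g}(\epsilon).$$

*(ii) For every model $\hat P$, the supremum of $D_g-D^{\rm thr}_{g,T}$ over all $(P,T)$ with $\operatorname{gap}_f(T)\le\epsilon$ and $D_g<\infty$ equals $\Omega_{f,g}(\epsilon)$.*

*(iii) For every $n\ge0$,*

$$\mathcal R_n(\epsilon)\ \ge\ \mathcal R_n^\star(\epsilon)\ =\ \tfrac12\,\Omega_{f,g}(\epsilon).$$

*When finite, this value is attained by $D^{\rm thr}_{g,T}+\frac12\Omega_{f,g}(\epsilon)$.*

The next proposition reduces the modulus to a three-variable supremum and gives the general answer to Question 2.

**Proposition 2 (Properties of the modulus).**

*(a) We have $S(\epsilon)\le\Omega_{f,g}(\epsilon)\le3S(\epsilon)$, where*

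$$S(\epsilon)=\sup_{z=(v,r,w)}\frac{J_g(z)}{\max\{1,\ r,\ J_f(z)/\epsilon\}}.$$

*(b) $\Omega_{f,g}(\epsilon)\to0$ as $\epsilon\to0$ if and only if, for each $\eta>0$, there are $c\ge0$ and a convex $h$ such that $|cf(s)-g(s)-h(s)|\le\eta(1+s)$ for all $s>0$.*

*(c) If $Cf-g$ is convex for some $C\ge0$, then $\Omega_{f,g}(\epsilon)\le C\epsilon$. If there is no such $C$, then $\Omega_{f,g}(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.*

### 4.3 Comparison with the primal estimate

**Theorem 3 (Strongly convex $f$, Lipschitz $g$).** *Let $f$ be $\mu$-strongly convex, let $g$ be $\sigma$-Lipschitz, and put $\delta=\sqrt{2\epsilon/\mu}$. Let $\omega$ be the least concave majorant of $h\mapsto\sup_{s>0}\{g'(s+h)-g'(s)\}$ on $[0,\infty)$. Then*

$$\tfrac12\,\Omega_{f,g}(\epsilon)\le\tfrac14\,\delta\,\omega(\delta).$$

*The right-hand side is at most $\sigma\delta/2$. It is $o(\sqrt\epsilon)$ if $g$ is differentiable, and $O(\epsilon^{(1+\gamma)/2})$ if $g'$ is $\gamma$-Hölder with $0<\gamma\le1$.*

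In this notation, the bound (1) is $\sigma\delta$. The gain in rate requires a change of estimator: by Theorem 6 with $n=0$, the primal estimate has worst-case error of order $\sqrt\epsilon$ for every non-affine $g$.

Another natural candidate is the first-order correction $\mathbb E_{\hat P}[g(\hat u)+g'(\hat u)(u-\hat u)]$ with $\hat u=\nabla f^*(T)$. This is the dual objective of $g$ at the estimated ratio (see Shannon, 2020). It cannot replace $D^{\rm thr}_{g,T}$ in Theorem 1. Take $f=\chi^2$, $g=\mathrm{KL}$ and $P=\hat P$, with $\hat u=\eta<1$ on a set of mass $\epsilon$ and $\hat u=1$ elsewhere. The gap is at most $\epsilon$, but the corrected estimate $\epsilon(\log\eta+1-\eta)$ is unbounded as $\eta\to0$. For this pair, $\Omega_{f,g}(\epsilon)\asymp\sqrt\epsilon$ by Theorem 5.

## 5 Choosing the divergence of the discriminator

We now make the answer to Question 2 explicit for the usual targets.

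### 5.1 Estimating a PR-divergence

For a generator $\varphi$, define its optimal Pinsker function

$$\Pi_\varphi(\eta)=\sup\Big\{q'-q:\ 0<q\le q'<1,\ \ q\,\varphi\big(\tfrac{q'}{q}\big)+(1-q)\,\varphi\big(\tfrac{1-q'}{1-q}\big)\le\eta\Big\}.$$

**Theorem 4 (Exact modulus for precision).** *Let $f$ be any generator and let $\lambda\in(0,\infty)$. Put $m=\min(1,\lambda)$ and $\varphi(v)=f(v/\lambda)-f(1/\lambda)$. Then*

$$\Omega_{f,f_\lambda}(\epsilon)=m\,\Pi_\varphi(\epsilon/m).$$

*In particular the following bounds hold, and each is asymptotically exact as $\epsilon\to0$.*

| Discriminator | $f(v)$ | Bound on $\Omega_{f,f_\lambda}(\epsilon)$ |
|---|---|---|
| $\chi^2$ | $(v-1)^2$ | $\frac\lambda2\sqrt{m\epsilon}$ |
| KL | $v\log v$ | $\sqrt{m\lambda\epsilon/2}$ |
| Reverse KL | $-\log v$ | $\sqrt{m\epsilon/2}$ |

Of these cases, (1) covers only $\chi^2$, where it gives $\lambda\sqrt\epsilon$. The optimal error $\Omega/2$ is smaller by a factor of at least $4/\sqrt m$, and the order $\sqrt\epsilon$ cannot be improved.

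The other two rows suit extreme trade-offs better. A reverse KL discriminator gives the precision within $\sqrt{\epsilon/2}$ for all $\lambda$ simultaneously. Since $\beta_\lambda=\alpha_\lambda/\lambda$, a KL discriminator does the same for recall.

### 5.2 Estimating a power divergence

The power divergence of order $\rho\in\mathbb R$ has $f''(\mathrm ds)=s^{\rho-2}\mathrm ds$. Up to constant factors, the orders $2,1,\frac12,0$ give $\chi^2$, KL, squared Hellinger and reverse KL.

**Theorem 5 (Rates between power divergences).** *Let $f$ have order $\rho$ and let $g$ have order $\kappa$. As $\epsilon\to0$,*

$$\Omega_{f,g}(\epsilon)\asymp\begin{cases}\epsilon&\text{if }\kappa=\rho,\\ \epsilon^{\kappa/\rho}&\text{if }0<\kappa<\rho,\\ \epsilon^{(1-\kappa)/(1-\rho)}&\text{if }\rho<\kappa<1.\end{cases}$$

*In all other cases, $\Omega_{f,g}(\epsilon)=\infty$ for every $\epsilon>0$.*

| Discriminator \ Target | $\chi^2$ | KL | Hellinger | Reverse KL |
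|---|---|---|---|---|
| $\chi^2$ | $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon^{1/4}$ | $\infty$ |
| KL | $\infty$ | $\epsilon$ | $\epsilon^{1/2}$ | $\infty$ |
| Hellinger | $\infty$ | $\infty$ | $\epsilon$ | $\infty$ |
| Reverse KL | $\infty$ | $\infty$ | $\epsilon^{1/2}$ | $\epsilon$ |

No entry of this table is covered by (1), because none of the four targets is Lipschitz.

## 6 Practical considerations

### 6.1 Finitely many samples

Given $n$ samples from $P$ that were not used to train $T$, replace $P(T>t)$ in Definition 1 by its empirical frequency. Call the resulting estimate $\hat D_n$.

**Theorem 6 (Finite samples).**

*(i) Suppose $\int\min(s,1)\,g''(\mathrm ds)<\infty$, as is the case for Lipschitz $g$, Hellinger and Jensen-Shannon. Then for $n\ge1$,*

$$\mathbb E\big|\hat D_n-D^{\rm thr}_{g,T}\big|\le\int_0^\infty\min\Big(s,\sqrt{\tfrac{\pi}{2n}}\Big)\,g''(\mathrm ds).$$

*Consequently $\lim_{n\to\infty}\mathcal R_n(\epsilon)=\frac12\Omega_{f,g}(\epsilon)$ for every $f$ and $\epsilon$.*

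*(ii) Let $f$ be strongly convex, and let $g$ be Lipschitz and not affine. For all $0<\epsilon\le1$ and $n\ge0$, with $1/0=\infty$,*

$$\mathcal R_n(\epsilon)\asymp\Omega_{f,g}(\epsilon)+\sqrt{\min(\epsilon,1/n)}.$$

### 6.2 Selecting a model

The threshold estimate never exceeds the true divergence. When it is used as an objective, the discriminator therefore has to be accurate only at the model that is returned.

**Corollary 7 (Excess divergence).** *Let $(\hat P_\theta,T_\theta)_{\theta\in\Theta}$ be any family of models and discriminators. Suppose that $\hat\theta$ minimises the threshold estimate up to $\eta$, and that $T_{\hat\theta}$ has gap at most $\epsilon$ for $(P,\hat P_{\hat\theta})$. Then*

$$D_g(P\Vert\hat P_{\hat\theta})\le\inf_\theta D_g(P\Vert\hat P_\theta)+\Omega_{f,g}(\epsilon)+\eta.$$

### 6.3 Area under the curve

The precision-recall region $\{(\lambda\beta,\beta):\lambda>0,\ 0\le\beta\le\beta_\lambda\}$ is contained in the estimated region, which is defined in the same way from $\beta^T_\lambda=1-H_T(1/\lambda)$. A single point of the curve may be wrong by order $\sqrt\epsilon$, but the region as a whole is more accurate.

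**Proposition 8 (Error in area).** *If $T$ has gap at most $\epsilon$ for KL or for reverse KL, the area between the two curves is at most $\epsilon$.*

## 7 Conclusion

The modulus $\Omega_{f,g}$ measures exactly what an $\epsilon$-optimal discriminator for $D_f$ leaves undetermined about $D_g$ in the worst case. Integrating its thresholded precision-recall curve attains this limit for every pair of generators.

Three limitations remain. Like (1), our results take the gap as given. They concern objective values and minimisers, and do not address the convergence of gradient descent. Finally, Theorem 1 covers unbounded targets such as KL, but our finite-sample upper bound does not.

## Appendix A

### A.1 Preliminaries

Write $e=H-H_T\ge0$ and $\Omega=\Omega_{f,g}(\epsilon)$. Taylor's formula for a convex function $\varphi$ is

$$\varphi(y)-\varphi(r)-\varphi'(r)(y-r)=\int_{(0,r]}(s-y)_+\,\varphi''(\mathrm ds)+\int_{(r,\infty)}(y-s)_+\,\varphi''(\mathrm ds).$$

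For a positive random variable $V$ with mean $r$, Tonelli's theorem then gives

$$\mathbb E\varphi(V)-\varphi(r)=\int_0^\infty\big[\mathbb E(V-s)_+-(r-s)_+\big]\,\varphi''(\mathrm ds).\tag{4}$$

Taking $V=u$ proves (2), and hence $D_g=D^{\rm thr}_{g,T}+\int e\,g''(\mathrm ds)$.

For a split $z=(v,r,w)$, put $q=\Pr(V_z=w)=(r-v)/(w-v)$. With $V=V_z$, the bracket in (4) is the tent function

$$K_z(s)=\big(\min\{(1-q)(s-v),\ q(w-s)\}\big)_+ .$$

Thus $J_\varphi(z)=\int K_z\,\varphi''(\mathrm ds)$ and $K_z(s)\le s$.

We also use Le Cam's inequality. For probability measures $M_0,M_1$, real numbers $d_0,d_1$ and any statistic $\hat D$,

$$\max_{j\in\{0,1\}}\mathbb E_{M_j}|\hat D-d_j|\ge\tfrac12|d_1-d_0|\,\big(1-\mathrm{TV}(M_0,M_1)\big).\tag{5}$$

It follows by integrating $|\hat D-d_0|+|\hat D-d_1|\ge|d_1-d_0|$ against $\min(M_0,M_1)$.

### A.2 Proof of Theorem 1 and Corollary 7

**Lemma A.1.** $\int e\,f''(\mathrm ds)\le\operatorname{gap}_f(T)$.

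*Proof.* We may assume that $f$ is not affine. Let $I=(\inf f',\sup f')$, and for $y\in I$ let $\psi(y)=\inf\{s:f'(s)\ge y\}$. Then $\psi(y)\le s$ if and only if $y\le f'(s)$, so $\psi$ maps Lebesgue measure on $I$ to $f''$. Moreover $\psi(y)$ is a subgradient of $f^*$ at $y$.

Let $v>0$ and let $t$ be a real number in the closure of $I$. Since $f(v)=vf'(v)-f^*(f'(v))$,

$$f(v)-tv+f^*(t)=\int_{f'(v)}^t(\psi(y)-v)\,\mathrm dy=\int_I\Big[(v-\psi(y))_+-(v-\psi(y))\mathbf 1_{\{t>y\}}\Big]\mathrm dy.$$

For other $t$, the first expression is still at least the last. Indeed, if $t>\sup I$, then $f^*(t)=\infty$. If $t$ decreases below $\inf I$, then $f^*(t)$ and the last integral stay constant while $-tv$ increases.

The last integrand is nonnegative. Substituting $(v,t)=(u,T)$ and applying Tonelli's theorem,

$$\operatorname{gap}_f(T)\ge\int_I\Big[H(\psi(y))-P(T>y)+\psi(y)\hat P(T>y)\Big]\mathrm dy\ge\int_Ie(\psi(y))\,\mathrm dy=\int e\,f''(\mathrm ds).\qquad\square$$

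**Lemma A.2.** *If $(a,b,c)$ is admissible, then $\int e\,g''(\mathrm ds)\le a+b+c\int e\,f''(\mathrm ds)$.*

*Proof.* We express $e$ as an average of tents whose centres have mean $1$.

On $[0,\infty)$, the function $H_T$ is convex, nonincreasing and $1$-Lipschitz, with $H_T(0)=1$. It tends to $0$ at infinity because $0\le H_T\le H$. Hence $\Pr(R>s)=-H_T'(s)$ defines a random variable $R\ge0$ with $\mathbb E(R-s)_+=H_T(s)$ and $\mathbb ER=1$.

Let $U$ have the law of $u$ under $\hat P$. Strassen's theorem (1965) states that two integrable variables with equal means and $\mathbb E(R-s)_+\le\mathbb E(U-s)_+$ for all $s$ can be coupled so that $\mathbb E[U\mid R]=R$. It applies here because $H_T\le H$. In particular $R>0$ almost surely.

Let $\nu_r$ be the conditional law of $U$ given $R=r$, and put

$$L_r(s)=\int(y-s)_+\,\nu_r(\mathrm dy)-(r-s)_+ .$$

Then $L_r\ge0$ and $\mathbb EL_R(s)=e(s)$.

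A law $\nu$ on $(0,\infty)$ with mean $r$ is a mixture of the point mass at $r$ and the laws of $V_{(v,r,w)}$. Explicitly, if $\nu$ is not that point mass, give weight $\nu(\{r\})$ to the point mass and weight

$$\frac{(w-v)\,\nu(\mathrm dv)\,\nu(\mathrm dw)}{\int(y-r)_+\,\nu(\mathrm dy)}$$

to the pairs $v<r<w$. So $L_r$ is a mixture of the zero function and tents $K_z$ centred at $r$. Averaging (3) over this mixture gives

$$\int L_r\,g''(\mathrm ds)\le a+br+c\int L_r\,f''(\mathrm ds).$$

Now take $r=R$, integrate, and use $\mathbb ER=1$. All integrands are nonnegative, so Tonelli's theorem justifies each exchange. $\square$

**Lemma A.3.** *For every $\Delta<\Omega$, there are finitely many splits $z_i=(v_i,r_i,w_i)$ and weights $m_i>0$ such that*

$$\sum m_i<1,\qquad\sum m_ir_i<1,\qquad\sum m_iJ_f(z_i)\le\epsilon,\qquad\sum m_iJ_g(z_i)>\Delta.$$

*Proof.* For $A,B,E>0$, let $W(A,B,E)$ be the supremum of $\sum m_iJ_g(z_i)$ over finite weighted families with $\sum m_i\le A$, $\sum m_ir_i\le B$ and $\sum m_iJ_f(z_i)\le E$. The function $W$ is nonnegative, nondecreasing, positively homogeneous and superadditive.

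We claim that $W(1,1,\epsilon)\ge\Omega$. We may assume that $W(1,1,\epsilon)<\infty$. Then $W$ is finite and concave on the open orthant, so it has a supergradient $(a,b,c)$ at $(1,1,\epsilon)$. Monotonicity gives $a,b,c\ge0$. Homogeneity gives

$$W(1,1,\epsilon)=a+b+c\epsilon,\qquad W(A,B,E)\le aA+bB+cE.$$

For a single split and any $\eta>0$,

$$J_g(z)\le W(1,r,J_f(z)+\eta)\le a+br+c\,(J_f(z)+\eta).$$

Thus $(a,b,c)$ is admissible, which proves the claim.

Finally, take a feasible family with value greater than $\Delta$ and multiply its weights by a factor slightly below $1$. $\square$

**Proof of (i).** Combine Lemmas A.1 and A.2 and take the infimum over admissible triples.

**Proof of (ii).** Fix $\hat P$ and $\Delta<\Omega$, and take the family $(m_i,z_i)_{1\le i\le k}$ of Lemma A.3. Put

$$m_0=1-\sum_{i\ge1}m_i>0,\qquad r_0=\Big(1-\sum_{i\ge1}m_ir_i\Big)\Big/m_0>0.$$

Since $\hat P$ has a density, there is a measurable $\xi:\mathcal X\to[0,1)$ that is uniform under $\hat P$. We define all objects as functions of $\xi$.

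Partition $[0,1)$ into intervals $I_0,\dots,I_k$ of lengths $m_0,\dots,m_k$. On $I_i$, let $T=f'(r_i)$ and let $P_0$ have likelihood ratio $r_i$. Then $P_0$ is a probability measure, and $T$ has gap $0$ for it.

Cut each $I_i$ into $N$ equal cells. View each cell of $I_i$ with $i\ge1$ as a circle, and choose in it an arc of relative length $\Pr(V_{z_i}=w_i)$. Let $\zeta$ record the positions of all arcs. Define $P_\zeta$ by the likelihood ratio $w_i$ on the arcs in $I_i$, $v_i$ on the rest of $I_i$, and $r_0$ on $I_0$.

Every cell has the same mass under $P_\zeta$ as under $P_0$. In particular, $T$ has the same law under both. On $I_i$, the integrand of the gap is $f(u)-f(r_i)-f'(r_i)(u-r_i)$. The gap of $T$ for $P_\zeta$ is therefore $\sum_{i\ge1}m_iJ_f(z_i)\le\epsilon$. Likewise,

$$D_g(P_\zeta\Vert\hat P)-D_g(P_0\Vert\hat P)=\sum_{i\ge1}m_iJ_g(z_i)>\Delta.\tag{6}$$

Both divergences are finite and neither depends on $\zeta$ or $N$.

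The threshold estimate is the same for $P_\zeta$ and $P_0$, and it is at most $D_g(P_0\Vert\hat P)$. By (6), its error for $P_\zeta$ exceeds $\Delta$. Together with (i), this proves (ii).

**Proof of (iii).** Clearly $\mathcal R_n\ge\mathcal R_n^\star$. By (i), the estimator in the statement has error at most $\Omega/2$.

For the lower bound, place the arcs independently and uniformly, and let $M_1=\mathbb E_\zeta P_\zeta^{\otimes n}$ and $M_0=P_0^{\otimes n}$. At each point of $I_i$, the random likelihood ratio has mean $r_i$, and its values in distinct cells are independent. Hence $M_1$ and $M_0$ have the same density on the event that the $n$ samples lie in distinct cells. Each cell has $P_0$-mass at most $1/N$, so

$$\mathrm{TV}(M_0,M_1)\le\binom n2\frac1N.$$

The other inputs of the estimator, including the law of $T$, are identical for $P_0$ and all $P_\zeta$. By (5) and (6), $\mathcal R_n^\star(\epsilon)\ge\frac\Delta2\big(1-\binom n2/N\big)$ for all large $N$. Let $N\to\infty$ and then $\Delta\uparrow\Omega$. $\square$

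**Proof of Corollary 7.** Let $D^{\rm thr}(\theta)$ be the threshold estimate for $(\hat P_\theta,T_\theta)$. For every $\theta$,

$$D_g(P\Vert\hat P_{\hat\theta})\le D^{\rm thr}(\hat\theta)+\Omega\le D^{\rm thr}(\theta)+\eta+\Omega\le D_g(P\Vert\hat P_\theta)+\eta+\Omega.$$

The last step uses only $H_T\le H$, which holds for any discriminator. $\square$

### A.3 Proof of Proposition 2

(a) An admissible triple satisfies $J_g(z)\le(a+b+c\epsilon)\max\{1,r,J_f(z)/\epsilon\}$, so $S\le\Omega$. If $S<\infty$, then $(S,S,S/\epsilon)$ is admissible, so $\Omega\le3S$.

(b) Given $c$ and $h$, put $k=cf-g-h$. Since $J_h\ge0$,

$$J_g(z)-cJ_f(z)\le-J_k(z)\le2\eta(1+r).$$

Hence $\Omega\le4\eta+c\epsilon$, and $\Omega\to0$ because $\eta$ is arbitrary.

Conversely, if $\Omega\to0$, choose an admissible triple with $a+b\le\eta$, and put $F=cf-g$. Let $h(r)$ be the infimum of $\mathbb EF(V)$ over positive variables $V$ with mean $r$ and at most two values. By (3), $F(r)-a-br\le h(r)\le F(r)$. By Carathéodory's theorem in dimension one, $h$ is the convex envelope of $F$, so it is convex.

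(c) The function $Cf-g$ is convex exactly when $J_g\le CJ_f$ on all splits. In that case $(0,0,C)$ is admissible. Conversely, suppose that $C=\liminf_{\epsilon\to0}\Omega/\epsilon$ is finite. By (a),

$$J_g(z)\le\frac\Omega\epsilon\max\{\epsilon,\ \epsilon r,\ J_f(z)\}.$$

Taking the lower limit gives $J_g\le CJ_f$. $\square$

### A.4 Proof of Theorem 3

The function $\omega$ is concave and nonnegative on $[0,\infty)$. It therefore has an affine majorant $h\mapsto A+Bh$ with $A,B\ge0$ and $A+B\delta=\omega(\delta)$.

Fix a split $z$. Its tent has base $\ell=w-v$ and height $k=(r-v)(w-r)/\ell\le\ell/4$. The variance of $V_z$ is $\tau^2=k\ell$, so $k\le\tau/2$.

For $0<y<k$, the set $\{K_z>y\}$ is an open interval of length $\ell(1-y/k)$. Therefore

$$J_g(z)=\int_0^kg''(\{K_z>y\})\,\mathrm dy\le Ak+\frac{Bk\ell}2\le\frac{A\tau}2+\frac{B\tau^2}2\le\frac{A\delta}4+\Big(\frac A{4\delta}+\frac B2\Big)\tau^2.$$

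Strong convexity gives $\tau^2\le2J_f(z)/\mu=\delta^2J_f(z)/\epsilon$. We obtain an admissible triple with $b=0$, and so

$$\Omega\le\frac{A\delta}4+\frac{A\delta}4+\frac{B\delta^2}2=\frac{\delta\,\omega(\delta)}2.$$

Since $|g'|\le\sigma$, we have $\omega\le2\sigma$. If $g$ is differentiable, then $g'$ is continuous, monotone and bounded. It is then uniformly continuous, which gives $\omega(0+)=0$. If $g'$ is $\gamma$-Hölder with constant $L$, then $\omega(h)\le Lh^\gamma$. $\square$

### A.5 Proof of Theorem 4

Put $t=1/\lambda$ and $g=f_\lambda$, so that $g''$ is a point mass of size $\lambda$ at $t$. Splits centred at $t$ correspond to pairs $0<q<q'<1$ through

$$z=\Big(t\,\frac{1-q'}{1-q},\ t,\ t\,\frac{q'}q\Big).$$

For such a split, $V_z$ takes its larger value with probability $q$, and

$$J_g(z)=\lambda K_z(t)=q'-q,\qquad J_f(z)=q\,\varphi\big(\tfrac{q'}q\big)+(1-q)\,\varphi\big(\tfrac{1-q'}{1-q}\big).$$

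*Lower bound.* Suppose $J_f(z)\le\epsilon/m$. Multiply (3) by $m$ and use $m\le1$ and $mt\le1$. This gives $m(q'-q)\le a+b+c\epsilon$ for every admissible triple. Hence $\Omega\ge m\Pi_\varphi(\epsilon/m)$.

*Upper bound.* By Theorem 1(ii), it suffices to bound $\lambda e(t)$ when the gap is at most $\epsilon$. Assume that $h=e(t)>0$, and let $A=\{u>t\}$. We show that $e$ dominates a tent of height $h$.

We have $H(s)\ge P(A)-s\hat P(A)$ for all $s$, with equality at $t$. For $s\ge t$, monotonicity gives $H_T(s)\le H_T(t)$. For $s\le t$, convexity together with $H_T(0)=1$ and $1-H_T(t)\le\min(1,t)=mt$ gives $H_T(s)\le H_T(t)+m(t-s)$. Therefore

$$e(s)\ge\begin{cases}h-\hat P(A)(s-t),&s\ge t,\\ h-(m-\hat P(A))(t-s),&s\le t.\end{cases}\tag{7}$$

Set $q=\hat P(A)/m$ and $q'=q+h/(mt)$. Since $H(t)\ge h>0$, we have $q>0$. Also $P(A)<1$, because otherwise $\hat P(A)=1$ and $H(t)=1-t\le H_T(t)$. It follows that

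$$mtq'=P(A)-H_T(t)<1-H_T(t)\le mt,$$

so $q'<1$.

For the split $z$ associated with $(q,q')$, inequality (7) and $e\ge0$ say that $e\ge mK_z$. Lemma A.1 then gives $mJ_f(z)\le\epsilon$. Thus $\lambda h=m(q'-q)\le m\Pi_\varphi(\epsilon/m)$.

*The table.* Up to a multiple of $v-1$, the function $\varphi$ equals $\lambda^{-2}f$, $\lambda^{-1}f$ and $f$ in the three rows. The binary $\chi^2$ divergence is $(q'-q)^2/(q(1-q))\ge4(q'-q)^2$. By Pinsker's inequality, both binary KL divergences are at least $2(q'-q)^2$. All three inequalities are asymptotically exact for $q=1/2$ and $q'\to1/2$. $\square$

### A.6 Proof of Theorem 5

If $\kappa=\rho$, then $\Omega\le\epsilon$ by Proposition 2(c). Any fixed split in Proposition 2(a) gives $\Omega\ge\epsilon$ for small $\epsilon$.

*Case $0<\kappa<\rho$.* Put $\theta=\epsilon^{1/\rho}$. Since $K_z(s)\le s$, every split satisfies

$$J_g(z)\le\int_0^\theta s^{\kappa-1}\mathrm ds+\theta^{\kappa-\rho}J_f(z).$$

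Hence $\Omega\le(1+1/\kappa)\,\epsilon^{\kappa/\rho}$. For $z=(\theta/2,\theta,3\theta/2)$, scaling gives $J_f(z)=C_\rho\epsilon$ and $J_g(z)=C_\kappa\epsilon^{\kappa/\rho}$ with positive constants. For $\epsilon\le1$, Proposition 2(a) gives the matching lower bound.

*Case $\kappa\le0$ and $\kappa<\rho$.* Take $z=(v,1,2)$ and let $v\to0$. On $(0,1]$ we have $K_z(s)\to s/2$, so $J_g(z)\to\infty$ by Fatou's lemma. For each $\theta\in(0,1)$,

$$J_f(z)\le\theta^{\rho-\kappa}J_g(z)+\int_\theta^2s^{\rho-1}\mathrm ds.$$

So $J_f(z)/J_g(z)\to0$, and Proposition 2(a) gives $\Omega=\infty$.

*Case $\kappa>\rho$.* The map $f\mapsto f^\circ$ with $f^\circ(s)=sf(1/s)$ sends order $\rho$ to order $1-\rho$. A direct computation gives

$$J_{f^\circ}(v,r,w)=r\,J_f(1/w,1/r,1/v).$$

Thus $(a,b,c)$ is admissible for $(f^\circ,g^\circ)$ exactly when $(b,a,c)$ is admissible for $(f,g)$. The two moduli coincide, and the previous cases apply to the orders $1-\kappa<1-\rho$. $\square$

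### A.7 Proof of Theorem 6

(i) Let $H_{T,n}$ be the empirical version of $H_T$. Let $Z$ be the uniform distance between the empirical and true distribution functions of $T$ under $P$. Then $|H_{T,n}(s)-H_T(s)|\le Z$. Both functions lie in $[(1-s)_+,1]$, so their difference is also at most $s$.

The inequality $\Pr(Z>y)\le2\exp(-2ny^2)$ of Massart (1990) gives $\mathbb EZ\le\sqrt{\pi/(2n)}$. Integrating against $g''$ proves the bound. It is uniform in $(P,\hat P,T)$ and tends to $0$ by dominated convergence. If $\Omega<\infty$, the estimator $\hat D_n+\Omega/2$ therefore gives $\limsup_n\mathcal R_n\le\Omega/2$. Theorem 1(iii) gives $\mathcal R_n\ge\Omega/2$ in all cases.

(ii) *Upper bound.* The measure $g''$ has mass at most $2\sigma$. For $\epsilon>1/n$, part (i) gives $\mathcal R_n\le\Omega/2+\sigma\sqrt{2\pi/n}$.

For $\epsilon\le1/n$, use the primal estimate and (1). To check (1) under our conventions, extend $f$ and $g$ to $0$ by their limits. Then $\hat u=\nabla f^*(T)$ minimises $v\mapsto f(v)-Tv$ on $[0,\infty)$. By strong convexity, the integrand of the gap is at least $\frac\mu2(u-\hat u)^2$. Hence $\mathbb E_{\hat P}|g(u)-g(\hat u)|\le\sigma\sqrt{2\epsilon/\mu}$.

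*Lower bound.* Since $\mathcal R_n\ge\Omega/2$, it remains to obtain the second term. The monotone function $f'$ is differentiable almost everywhere, and $g'$ is not constant. We can therefore fix $v<1<w$ at which $f'$ is differentiable and such that $g'(v)<g'(w)$.

Choose a set $A$ with $\hat P(A)=q=(1-v)/(w-v)$. Let $T=f'(w)$ on $A$ and $T=f'(v)$ elsewhere. For small $\eta\ge0$, let $P_\eta$ have likelihood ratio $w+\eta/q$ on $A$ and $v-\eta/(1-q)$ elsewhere.

There are $C,\eta_0>0$ such that, for $\eta\le\eta_0$, both the gap of $T$ for $P_\eta$ and $\mathrm{KL}(P_\eta\Vert P_0)$ are at most $C\eta^2$. Convexity of $g$ gives

$$D_g(P_\eta\Vert\hat P)-D_g(P_0\Vert\hat P)\ge\eta\,\big(g'(w)-g'(v)\big).$$

Take $\eta=c_0\sqrt{\min(\epsilon,1/n)}$ with $c_0=\min\{\eta_0,(2C)^{-1/2}\}$. Then the gap is at most $\epsilon$, and Pinsker's inequality gives $\mathrm{TV}(P_\eta^{\otimes n},P_0^{\otimes n})\le1/2$. By (5), $\mathcal R_n\ge\eta\,(g'(w)-g'(v))/4$. $\square$

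### A.8 Proof of Proposition 8

In the coordinates $(\lambda,\beta)$ with $\alpha=\lambda\beta$, the area element is $\beta\,\mathrm d\beta\,\mathrm d\lambda$. With $s=1/\lambda$, we have $\beta^T_\lambda-\beta_\lambda=e(s)$ and $\beta_\lambda\le\beta^T_\lambda\le\min(1,s)$. The area between the curves is therefore

$$\frac12\int_0^\infty\big((\beta_\lambda^T)^2-\beta_\lambda^2\big)\,\mathrm d\lambda\le\int_0^\infty e(s)\min\Big(\frac1{s^2},\frac1s\Big)\mathrm ds.$$

The measure $f''$ has density $1/s$ for KL and $1/s^2$ for reverse KL. In either case, Lemma A.1 bounds the last integral by $\epsilon$. $\square$
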